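# A Lower Bound for Accelerated Linearized ADMM and Related Methods in Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated linearized ADMM of Ouyang, Chen, Lan and Pasiliao reduces the error due to the smooth component to $O(1/N^2)$, but leaves an $O(1/N)$ term. We show that this term cannot be improved uniformly in the grid size, even for periodic two-dimensional isotropic total variation denoising. In this problem the operator and the regularizer are fixed, and the objective is strongly convex. The bound applies to methods that compute the gradient of their output from the Poisson field of the data, using $N$ rounds of shifted Laplacian solves interleaved with local nonlinear maps. The shifts and maps may depend on the instance, but the maps must have stencils, channel counts, offsets and Lipschitz constants bounded independently of the grid. Over data restricted only by a bound $r$ on the $L^2$ norm of the gradient of the minimizer, the best worst-case objective error of such methods on sufficiently fine grids is $\Theta(\min\{r^2,r/N\})$.

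## 1. Introduction

Let $m\ge2$ and $h=2\pi/m$, and let $\mathbb T_m=(h\mathbb Z/2\pi\mathbb Z)^2$ be the periodic $m\times m$ grid. We write $\operatorname{av}$ for the average over the pixels $p=(p_1,p_2)$, and use the inner product $\langle v,v'\rangle=\operatorname{av}(v\cdot v')$ with norm $\|\cdot\|$. We study the total variation (TV) denoising problem [20]

$$
f^*=\min_{x:\mathbb T_m\to\mathbb R} f(x):=G(x)+F(Kx),\qquad G(x)=\tfrac12\|x-c\|^2,\quad F(w)=\operatorname{av}|w|, \tag{1.1}
$$

where $|\cdot|$ is the Euclidean norm and

$$
(Kx)(p)=h^{-1}\big(x(p_1+h,p_2)-x(p),\ x(p_1,p_2+h)-x(p)\big).
$$

Up to scaling, (1.1) is the case $A=I$ of the reconstruction problem $\min\frac12\|Ax-c\|^2+\lambda\|Dx\|_{2,1}$, which motivates the accelerated ADMM (AADMM) of Ouyang, Chen, Lan and Pasiliao [17]. We ask whether their $O(1/N)$ rate can be improved on this particular problem by any better use of the operations that their method performs.

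### 1.1. Notations and terminologies

A *field* is a function on $\mathbb T_m$ with values in a Euclidean space. Its coordinates are called *channels*, and a field with one channel is an *image*. We assume without loss of generality that $\operatorname{av}c=0$, so the minimizer $x^*$ also has mean zero. For $r>0$, let

$$
\mathcal C_m(r)=\{c:\ \operatorname{av}c=0,\ \|Kx^*\|\le r\}.
$$

For a method started at zero, $\|Kx^*\|$ is the constant $D_{x^*,K}$ of [17].

We denote by $\Pi$ the orthogonal projection onto the range of $K$. The *Poisson field* of the data is $\sigma=K(K^*K)^+c$. It satisfies $K^*\sigma=c$, so it determines the instance.

The Fourier symbol of $K$ is $\hat K(k)=h^{-1}(\exp(\mathrm ihk_1)-1,\exp(\mathrm ihk_2)-1)$. It satisfies

$$
|\hat K(k)-\mathrm ik|\le h|k|^2,\qquad \tfrac2\pi|k|\le|\hat K(k)|\le|k|,\qquad k\in\mathbb Z^2\cap(-\tfrac m2,\tfrac m2]^2. \tag{1.2}
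$$

In particular, $\|x\|\le\frac\pi2\|Kx\|$ when $\operatorname{av}x=0$. Testing $K$ on an image supported at one pixel gives $\|K\|\ge2/h$.

Following [17], we call $G(x)+F(w)-f^*$ and $\|w-Kx\|$ the *primal* and *feasibility residuals* of a pair $(w,x)$. Since $F$ is 1-Lipschitz, their sum is at least $f(x)-f^*$.

### 1.2. Alternating direction methods for TV denoising

Applied to (1.1), AADMM takes the following form, where $\chi\in\{0,1\}$.

**Algorithm 1 (AADMM [17]).** Start from $x_1=x_1^{ag}=0$ and $w_1=y_1=0$. For $t=1,2,\dots$, compute

$$
\begin{aligned}
x_t^{md}&=(1-\alpha_t)x_t^{ag}+\alpha_tx_t,\\
x_{t+1}&=\operatorname*{argmin}_x\ \langle\nabla G(x_t^{md}),x\rangle+\langle y_t-\chi\theta_t(w_t-Kx_t),Kx\rangle\\
&\qquad\qquad+\tfrac{(1-\chi)\theta_t}2\|w_t-Kx\|^2+\tfrac{\eta_t}2\|x-x_t\|^2,\\
x_{t+1}^{ag}&=(1-\alpha_t)x_t^{ag}+\alpha_tx_{t+1},\\
w_{t+1}&=\operatorname*{argmin}_w\ F(w)-\langle y_t,w\rangle+\tfrac{\tau_t}2\|w-Kx_{t+1}\|^2,\\
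y_{t+1}&=y_t-\rho_t(w_{t+1}-Kx_{t+1}).
\end{aligned}
$$

The variant $\chi=1$, called ALP-ADMM, uses only local operations. Its error bound contains $\|K\|$ and therefore deteriorates with $m$.

The variant $\chi=0$, called AL-ADMM, solves a shifted Laplacian system by the fast Fourier transform in each iteration, as is also common in the split Bregman method [12]. Take $\alpha_t=2/(t+1)$, $\theta_t=\tau_t=N/t$, $\rho_t=t/N$ and $\eta_t=2L_G/t$. By [17, Section 2.4], the primal and feasibility residuals at step $N$ are then

$$
O\Big(\frac{L_G\|x^*\|^2}{N^2}+\frac{\|Kx^*\|^2}N\Big)
\quad\text{and}\quad
O\Big(\frac{\sqrt{L_G}\,\|x^*\|}{N^{3/2}}+\frac{\|Kx^*\|+\|y^*\|}N\Big). \tag{1.3}
$$

For (1.1), the Lipschitz constant of $\nabla G$ is $L_G=1$, and the optimal multiplier satisfies $\|y^*\|\le1$. Thus AL-ADMM has error $O(1/N)$ on $\mathcal C_m(1)$, uniformly in $m$.

Jacobs, Léger, Li and Osher [14] studied such grid-independent rates for a closely related primal-dual method. Their Theorem 1.1 gives the bound $r/N$ on $\mathcal C_m(r)$. Strong convexity of $G$ also yields $O(1/N^2)$ estimates [7], but their constants contain $\|K\|^2$.

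### 1.3. Lower bounds for splitting methods

The closest earlier lower bounds fall into four groups.

1) *Unknown operators.* Nemirovski [16] treated linear equations. Ouyang and Xu [18] proved that the rate $\|K\|/N$ is optimal for bilinear saddle point problems. In both works, the operator is chosen against the method and is accessed by matrix-vector products.

2) *Unknown functions.* Woodworth and Srebro [22] proved an $\Omega(1/N)$ bound for proximal oracles, which Li and Lin [15] applied to ADMM-type methods. Here the nonsmooth functions are chosen against the method.

3) *Prescribed iterations.* Davis and Yin [10] constructed slow examples for Douglas–Rachford splitting. Chen et al. [8] determined the minimax KKT residual of linear-span accelerations of linearized ADMM, over linear programs with arbitrary data.

4) *Random operators.* Celentano, Montanari and Wu [6] bounded the statistical error of methods that alternate entrywise Lipschitz maps with multiplication by a random matrix.

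None of these results applies to (1.1), where $K$, $F$ and $c$ are all known. Arguments based on a finite speed of propagation fail because one solve couples all pixels. Krylov space arguments do not apply directly because shrinkage is nonlinear.

### 1.4. Contribution of the paper

Firstly, we define a class of methods built from Laplacian solves and local nonlinear maps of bounded size (Definition 2.1). We prove that after $N$ rounds of solves, their worst-case error on $\mathcal C_m(r)$ is at least a constant times $\min\{r^2,r/N\}$ as $m\to\infty$. This matches the known upper bounds for all $r$ and $N$. The maps may be chosen with knowledge of the solution. The bound therefore covers momentum, restarts, backtracking and learned local activations, provided their size stays bounded as the grid is refined. To our knowledge, no such lower bound was previously known for the fixed TV regularizer.

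Secondly, we address the trade-off raised in [17] between the cheap iterations of ALP-ADMM and the better constant of AL-ADMM. With parameters in the ranges of Proposition 2.2, and on sufficiently fine grids, no fixed number of cheap iterations improves the worst-case order of accuracy obtainable with $N$ solves.

The result is asymptotic in $m$, and the hard data are highly oscillatory. We bound $\|Kx^*\|$, which controls (1.3), but we do not bound $\|c\|$.

The proof borrows several classical ideas. Lacunary frequencies turn Fourier multipliers into martingale transforms, as in [4, 11], and obey a central limit theorem [21]. Our martingale gradients are a Brownian version of laminates [9], and our notion of limit is modeled on two-scale convergence [1]. We also use a Neumann series of the kind that solves the Beltrami equation [2], and the perturbation argument of Brøndsted and Rockafellar [5].

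The new ingredient is a notion of polynomial degree that nonlinear local maps preserve and that a solve raises by at most one. Together with an $L^1$ estimate proved by stopping, it makes a degree argument in the spirit of [16] possible.

## 2. A lower bound framework

For $\beta\ge0$, an image $v_0$ and a two-channel field $v$, define

$$
S_\beta(v_0,v)=(\beta x,Kx),\qquad x\in\operatorname*{argmin}_x\ \|\beta x-v_0\|^2+\|Kx-v\|^2 .
$$

Evaluating $S_\beta$ amounts to solving a system with matrix $\beta^2I+K^*K$. The map $S_\beta$ is an orthogonal projection, and $S_0(v_0,v)=(0,\Pi v)$.

**Definition 2.1.** Let $N\ge1$ and $C\ge2$.

A *local step of size $C$* maps a field $v$ to the field

$$
p\mapsto\Phi\big((v(p+hl))_{l\in\mathbb Z^2,\ |l|_\infty\le C}\big),
$$

where $\Phi$ is $C$-Lipschitz, has at most $C$ output channels, and satisfies $|\Phi(0)|\le C$.

A *global step* selects disjoint triples of channels, possibly none, and applies an operator $S_\beta$ to each triple. Each triple has its own $\beta\ge0$. The other channels are unchanged.

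An image $x$ is *$(N,C)$-reachable* from $c$ if

$$
Kx=\mathcal L_N\mathcal S_N\cdots\mathcal L_1\mathcal S_1\mathcal L_0\,\sigma \tag{2.1}
$$

for some local steps $\mathcal L_0,\dots,\mathcal L_N$ of size $C$ and global steps $\mathcal S_1,\dots,\mathcal S_N$. The set of these images is denoted by $\mathcal R_{N,C}(c)$.

All steps may depend on $m$ and $c$, and the shifts $\beta$ are unrestricted. Some bound on the local steps is necessary: if $\sigma$ takes distinct values at distinct pixels, then a single pixelwise map sends $\sigma$ to $Kx^*$.

**Proposition 2.2.** *Run Algorithm 1 for $M$ iterations, with $\alpha_t\in[0,1]$ and $\theta_t,\tau_t,\rho_t\in[1/C_0,C_0]$. Suppose that each iteration has either $\chi=0$ and $\eta_t\in[1/C_0,C_0]$, or $\chi=1$ and $\eta_t\ge\|K\|^2/C_0$. If at most $N$ iterations have $\chi=0$, then $x^{ag}_{M+1}\in\mathcal R_{N,C}(c)$, where $C$ depends only on $M$ and $C_0$.*

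*Proof.* Store $\sigma,x_t,Kx_t,x_t^{ag},Kx_t^{ag},w_t,y_t$ as channels. The update of $w_t$ is a pixelwise shrinkage, and the averages and the update of $y_t$ are pixelwise linear maps.

For the update of $x_t$, use $\nabla G(x)=x-K^*\sigma$. If $\chi=0$, completing the squares gives

$$
(\beta x_{t+1},Kx_{t+1})=S_\beta\big(\beta(x_t-x_t^{md}/\eta_t),\ w_t+(\sigma-y_t)/\theta_t\big),
$$

where $\beta=\sqrt{\eta_t/\theta_t}\in[1/C_0,C_0]$. If $\chi=1$, then

$$
x_{t+1}=x_t-\eta_t^{-1}x_t^{md}-\eta_t^{-1}K^*\big(y_t-\sigma-\theta_t(w_t-Kx_t)\big).
$$

Since $\eta_t\ge4/(C_0h^2)$, the stencil coefficients of $\eta_t^{-1}I$, $\eta_t^{-1}K^*$ and $\eta_t^{-1}KK^*$ are bounded in terms of $C_0$. Hence both $x_{t+1}$ and $Kx_{t+1}$ result from a local step.

Finally, a composition of boundedly many local steps of bounded size is a local step of bounded size. ∎

### 2.1. A martingale model and its gap function

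We first describe a model for the limit $m\to\infty$. From here until the end of the proof of Theorem 2.9, $N$ is fixed and $t$ denotes continuous time. Set

$$
J=8(N+2),\qquad s=\frac\pi{2J},\qquad \vartheta_j=(2j-1)s,\qquad n_j=(\cos\vartheta_j,\sin\vartheta_j)\quad(1\le j\le J).
$$

The matrix $R=\operatorname{diag}(\cot\vartheta_j)$ satisfies $\|R\|\le1/s$. Let $\mathcal P_\ell$ be the space of real trigonometric polynomials of degree at most $\ell$ in $2\vartheta$.

**Lemma 2.3.** *There are unit vectors $\omega,u\in\mathbb R^J$ with $\omega_j=\omega_{J+1-j}$ and $u\cdot\omega\ge\frac12$, such that $\sum_ju_j\omega_jg(\vartheta_j)=0$ for every $g\in\mathcal P_{N+2}$ with $g(0)=0$.*

*Proof.* Every angle is within $s$ of some $\vartheta_j$ modulo $\pi$. For $g\in\mathcal P_{N+2}$, Bernstein's inequality gives $\|g'\|_\infty\le2(N+2)\|g\|_\infty$. Since $2(N+2)s=\pi/8<1/2$, we obtain $\|g\|_\infty\le2\max_j|g(\vartheta_j)|$.

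By the Hahn–Banach theorem, there is $\gamma\in\mathbb R^J$ with $\|\gamma\|_1\le2$ such that $g(0)=\sum_j\gamma_jg(\vartheta_j)$ on $\mathcal P_{N+2}$. Applying this identity to $g(\pi-\vartheta)$ and averaging, we may assume $\gamma_j=\gamma_{J+1-j}$.

Put $\omega_j=(|\gamma_j|/\|\gamma\|_1)^{1/2}$ and $u_j=\operatorname{sign}(\gamma_j)\,\omega_j$. Then $\sum_ju_j\omega_jg(\vartheta_j)=g(0)/\|\gamma\|_1$. This gives the orthogonality, and the choice $g=1$ gives $u\cdot\omega\ge\frac12$. ∎

Let $W=(W^1,\dots,W^J)$ be a standard Brownian motion on $[0,1]$, kept constant afterwards. Let $W^+$ and $W^-$ vanish on $[0,1]$ and run as two further independent Brownian motions on $[1,2]$. Put $I_j=(0,1]$ for $j\le J$ and $I_\pm=(1,2]$. Let $\Omega$ be the path space of these processes and $(\mathcal F_t)$ their augmented filtration.

By the martingale representation theorem [19], every square integrable random vector has a unique expansion

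$$
v=\mathbb Ev+\sum_{j\in\{1,\dots,J,+,-\}}\int_{I_j}H^j_t\,dW^j_t \tag{2.2}
$$

with predictable square integrable *integrands* $H^j$. We write $v_t$ for the continuous martingale $\mathbb E[v\mid\mathcal F_t]$.

For a scalar $v\in L^2(\mathcal F_1)$ with integrand $H=(H^1,\dots,H^J)$, and a symmetric matrix $Q$, put $\mathcal M_Qv=\int_0^1QH\cdot dW$. The Itô isometry and the Burkholder–Davis–Gundy and Doob inequalities [19] give

$$
\|\mathcal M_Qv\|_2\le\|Q\|\|v\|_2,\qquad\|\mathcal M_Qv\|_4\le C_4\|Q\|\|v\|_4, \tag{2.3}
$$

where $C_4\ge1$ is an absolute constant. We fix

$$
q=\frac1{40C_4},\qquad\delta=qs,\qquad n_\pm=\frac{(1,\pm\delta)}{\sqrt{1+\delta^2}} .
$$

The process $W^j$ will stand for a sum of plane waves in direction $n_j$, and the gradient of a plane wave is parallel to its direction. Accordingly, we call $e\in L^2(\Omega;\mathbb R^2)$ a *gradient* if its integrands satisfy $H^j=n_jn_j^TH^j$ for all $j$, including $j=\pm$.

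Next we define the notion of degree. Let

$$
E_\ell=\{(\omega_jg(\vartheta_j))_{j\le J}:\ g\in\mathcal P_\ell\}\subset\mathbb R^J .
$$

Let $(\mathcal F^\ell_t)$ be the augmented filtration generated by $W^+$, $W^-$ and the processes $z\cdot W$ with $z\in E_\ell$. A random vector *has level $\ell$* if it is $\mathcal F_2^\ell$-measurable. The representation theorem in this smaller filtration, together with uniqueness in (2.2), gives the following criterion.

> **(L)** A scalar $v\in L^2(\Omega)$ has level $\ell$ if and only if its integrands are $(\mathcal F^\ell_t)$-predictable and $(H^1_t,\dots,H^J_t)\in E_\ell$ almost everywhere.

Finally, let $P=\delta\operatorname{sign}(\omega\cdot W_1)$. On the event $\{P=\pm\delta\}$, define

$$
Z=\mathbf 1\{W_2^\pm>0\},\qquad y^\circ=Z\,n_\pm .
$$

Then $y^\circ$ has level 0 and $|y^\circ|\le1$. The *gap function* of the model is

$$
\Delta(e)=\mathbb E\big(|e|-y^\circ\cdot e\big)\ge0 .
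$$

We will use twice the fact that, on $\{P=\pm\delta\}$, the variable $2Z-1=\operatorname{sign}W_2^\pm$ is a stochastic integral against $W^\pm$ alone.

### 2.2. Main estimates

The next two lemmas show that some gradient with mean $(1,0)$ has zero gap, whereas every gradient of level $N+1$ with this mean has gap $\Omega(1/N)$.

**Lemma 2.4.** *There is a gradient $e^\circ$ with $\mathbb Ee^\circ=(1,0)$, $\|e^\circ\|_2\le2$ and $|e^\circ|=y^\circ\cdot e^\circ$.*

*Proof.* By (2.3), the map $v\mapsto\mathcal M_R(Pv)$ has norm at most $q$ on $L^2(\mathcal F_1)$. Hence the equation

$$
a=1+\mathcal M_R(Pa)
$$

has a unique solution, and $\|a\|_2\le1/(1-q)$. Put $b=Pa$. The integrand of $a$ is $R$ times that of $b$, so $(a,b)$ is a gradient.

The substitution $W^j\mapsto-W^{J+1-j}$ preserves the law of $W$ and changes the sign of $P$. It anticommutes with $\mathcal M_R$, because $\cot\vartheta_{J+1-j}=-\cot\vartheta_j$. By uniqueness it fixes $a$. Thus $\mathbb Eb=0$, while $\mathbb Ea=1$.

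We claim that $a\ge0$. Let $\tau=\inf\{t:a_t=0\}\wedge1$ and $B=\{\tau<1\}$. The Itô isometry gives

$$
\mathbb E[\mathbf 1_Ba^2]=\mathbb E[\mathbf 1_B(a-a_\tau)^2]\le s^{-2}\mathbb E[\mathbf 1_B(b-b_\tau)^2]\le s^{-2}\mathbb E[\mathbf 1_Bb^2]=q^2\,\mathbb E[\mathbf 1_Ba^2].
$$

So $a=0$ on $B$. Outside $B$, continuity of $a_t$ gives $a\ge0$.

Define $e^\circ=2Za\,(1,P)$. On $\{P=\pm\delta\}$, the difference $e^\circ-(a,b)=(2Z-1)a\,(1,\pm\delta)$ is an integral against $W^\pm$ with integrand parallel to $n_\pm$. Hence $e^\circ$ is a gradient with mean $(1,0)$. Moreover, $\|e^\circ\|_2^2=2(1+\delta^2)\|a\|_2^2\le4$. The identity $|e^\circ|=y^\circ\cdot e^\circ$ follows from $a\ge0$. ∎

**Lemma 2.5.** *Let $e$ be a gradient of level $N+1$ with $\mathbb Ee=(A,0)$, where $A>0$. Then $\Delta(e)\ge\kappa_0A/N$, where $\kappa_0=2^{-17}q^3$.*

*Proof.* Write $e=(a,b)$ and $\Delta=\Delta(e)$. Let $H^a,H^b\in\mathbb R^J$ be the integrands of $a$ and $b$ on $(0,1]$.

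*Step 1: orthogonality.* By (L), at almost every time and sample point there are $g_a,g_b\in\mathcal P_{N+1}$ with $H^a_j=\omega_jg_a(\vartheta_j)$ and $H^b_j=\omega_jg_b(\vartheta_j)$. Since $e$ is a gradient, $H^b_j=\omega_jg(\vartheta_j)$ for

$$
g=g_a\sin\vartheta\cos\vartheta+g_b\sin^2\vartheta .
$$

This polynomial lies in $\mathcal P_{N+2}$ and vanishes at 0. The gradient condition and Lemma 2.3 therefore give

$$
H^a=RH^b,\qquad u\cdot H^b=0. \tag{2.4}
$$

*Step 2: the gap controls the direction at time 1.* Consider the event $\{P=\pm\delta\}$. There, the increment of $b_t-Pa_t$ over $[1,2]$ has no $W^\pm$ component, because $(-P,1)\perp n_\pm$. It is therefore conditionally uncorrelated with $Z$, and

$$
\mathbb E\big[(1-Z)(b-Pa)\mid\mathcal F_1\big]=\tfrac12(b_1-Pa_1).
$$

Since $\Delta\ge\mathbb E[(1-Z)|e|]$, it follows that $\mathbb E|b_1-Pa_1|\le2\sqrt{1+\delta^2}\,\Delta$.

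Where $a<0$, we have $y^\circ\cdot e\le\delta|e|$. Hence the negative parts satisfy $\mathbb Ea_1^-\le\mathbb Ea^-\le\Delta/(1-\delta)$. The variable $U=|b_1-Pa_1|+2\delta a_1^-$ thus satisfies

$$
\mathbb EU\le3\Delta,\qquad U\ge|b_1|-\delta a_1. \tag{2.5}
$$

*Step 3: stopping.* No uniform bound on $\|e\|_2$ is available, so we stop the martingale when it leaves a cone. Let

$$
\tau=\inf\{t:|b_t|\ge2\delta a_t\}\wedge1,\qquad\xi=b_\tau-Pa_\tau .
$$

Then $|b_\tau|\le2\delta a_\tau$, with equality on $\{\tau<1\}$. In particular, $a_\tau\ge0$ and $|\xi|\le3\delta a_\tau$. By (2.4),

$$
\mathbb Ea_\tau^2-A^2\le s^{-2}\,\mathbb Eb_\tau^2\le4q^2\,\mathbb Ea_\tau^2,
$$

so $\|a_\tau\|_2\le2A$.

On $\{\tau<1\}$, (2.5) gives $\mathbb E[U\mid\mathcal F_\tau]\ge|b_\tau|-\delta a_\tau=\delta a_\tau\ge|\xi|/3$. On $\{\tau=1\}$, we have $U\ge|\xi|$. Consequently,

$$
\mathbb E|\xi|\le9\Delta,\qquad\|\xi\|_2\le6\delta A. \tag{2.6}
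$$

*Step 4: a test function.* Let $R'=R+s^{-1}uu^T$, so that $\|R'\|\le2/s$. By (2.3), the map $\mathcal Av=\mathcal M_{R'}(Pv)$ has norm at most $2q$ on $L^2(\mathcal F_1)$ and at most $1/20$ on $L^4(\mathcal F_1)$. Hence $a'=\sum_{i\ge0}\mathcal A^i1$ satisfies

$$
a'=1+\mathcal M_{R'}(Pa'),\qquad\|a'\|_4^2\le2 .
$$

The variable $P$ has mean zero and variance $\delta^2$, and its integrand is parallel to $\omega$. The symmetry of $\omega$ gives $\omega\cdot R\omega=0$. Thus

$$
\mathbb E[P\,\mathcal A1]=\delta^2\,\omega\cdot R'\omega=\delta^2(u\cdot\omega)^2/s\ge\delta q/4 .
$$

Bounding the terms with $i\ge2$ in $L^2$ and using $q\le1/40$, we obtain

$$
\mathbb E[Pa']\ge\frac{\delta q}4-\frac{4\delta q^2}{1-2q}\ge\frac{\delta q}8. \tag{2.7}
$$

Let $H'$ be the integrand of $Pa'$, so that $R'H'$ is the integrand of $a'$. By (2.4), $R'H^b=H^a$. Since $R'$ is symmetric,

$$
\mathbb E[a'b_\tau]=\mathbb E\int_0^\tau R'H'\cdot H^b\,dt=\mathbb E\int_0^\tau H'\cdot H^a\,dt=\mathbb E[Pa'a_\tau]-A\,\mathbb E[Pa'].
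$$

In other words, $\mathbb E[a'\xi]=-A\,\mathbb E[Pa']$. By (2.6), (2.7) and two applications of the Cauchy–Schwarz inequality,

$$
\Big(\frac{A\delta q}8\Big)^2\le\mathbb E|\xi|\cdot\mathbb E\big[a'^2|\xi|\big]\le9\Delta\,\|a'\|_4^2\,\|\xi\|_2\le108\,\delta A\Delta .
$$

Therefore $\Delta\ge A\delta q^2/6912$. The lemma follows from $\delta\ge q/(16N)$. ∎

### 2.3. From fine grids to the martingale model

For each integer $T\ge2$, choose frequencies $k_{t,j}\in\mathbb Z^2$, indexed by $j\in\{1,\dots,J,+,-\}$ and $t\in I_j\cap T^{-1}\mathbb Z$. Choose them one at a time, in order of increasing $t$, so that

$$
\Big|\frac{k_{t,j}}{|k_{t,j}|}-n_j\Big|\le\frac1T,\qquad|k_{t,j}|\ge T\Big(1+\sum_{k\text{ chosen earlier}}|k|\Big). \tag{2.8}
$$

Let $\Lambda_T=1+\sum_{t,j}|k_{t,j}|$. For large $m$, let $T=T(m)$ be the largest integer with $T\Lambda_T\le m$. Then $T(m)\to\infty$. On $\mathbb T_m$, we replace $W^j_t$ by

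$$
W_t^{j,(m)}(p)=\sqrt{2/T}\,\sum_{t'\le t}\cos(k_{t',j}\cdot p). \tag{2.9}
$$

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, with normalized Lebesgue measure $dp$. Let $\mathcal H$ denote $L^2(\mathbb T\times\Omega)$, with any number of channels. The expectation $\mathbb E$, the integrands and the level of an element of $\mathcal H$ are understood for almost every fixed $p$.

A *polynomial* is an element of $\mathcal H$ whose channels are polynomials in $\cos p_1,\sin p_1,\cos p_2,\sin p_2$ and finitely many values $W^j_t$. Polynomials are dense in $\mathcal H$. For a polynomial $\varphi$, let $\varphi^{(m)}$ be the field obtained by the substitution (2.9).

**Lemma 2.6.** *For every polynomial $\varphi$ and every continuous function $\Psi$ of polynomial growth, $\operatorname{av}\Psi(\varphi^{(m)})\to\int\mathbb E\,\Psi(\varphi)\,dp$.*

*Proof.* Expand a monomial of degree $d$ into exponentials. Its frequencies have the form $l+\sum\epsilon_{t,j}k_{t,j}$, with $l\in\mathbb Z^2$, $|l|\le d$ and integers $|\epsilon_{t,j}|\le d$.

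Suppose $T>d$. Such a vector has length at most $d\Lambda_T<m$, so it vanishes modulo $m$ only if it is zero. By (2.8), the last frequency with a nonzero coefficient is longer than the sum of all the other terms. Hence the vector is zero only if $l$ and all $\epsilon_{t,j}$ vanish.

The grid average of the monomial is therefore the same as if $p_1$, $p_2$ and all the phases $k_{t,j}\cdot p$ were independent uniform angles. By the central limit theorem for bounded independent variables, with convergence of moments, this average tends to the corresponding moment on $\mathbb T\times\Omega$.

The limiting variables are bounded or Gaussian, so their joint law is determined by its moments. We obtain convergence in distribution with bounded moments of all orders, which proves the claim. ∎

Given fields $v_m$ along a sequence $m\to\infty$, and $v\in\mathcal H$, we write $v_m\rightsquigarrow v$ if

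$$
\|v_m-\varphi^{(m)}\|\to\|v-\varphi\|_{\mathcal H}\quad\text{for every polynomial }\varphi .
$$

Lemma 2.6 gives $\varphi^{(m)}\rightsquigarrow\varphi$. Density of polynomials and the triangle inequality then give the following facts.

* **(a)** Limits are unique. They are compatible with linear combinations, inner products, and joining or separating channels.
* **(b)** Every $v\in\mathcal H$ is a limit along the full sequence. Indeed, take polynomials $\varphi_i\to v$ and put $v_m=\varphi_{i(m)}^{(m)}$, where $i(m)\to\infty$ slowly enough.
* **(c)** Let $\mathcal B_m$ and $\mathcal B$ be maps on fields and on $\mathcal H$ with a common Lipschitz constant. Suppose that $\mathcal B_m\varphi^{(m)}\rightsquigarrow\mathcal B\varphi$ for a dense set of polynomials $\varphi$. Then $v_m\rightsquigarrow v$ implies $\mathcal B_mv_m\rightsquigarrow\mathcal Bv$.

**Lemma 2.7.** *Let $v_m\rightsquigarrow v$. Then $\Phi(v_m)\rightsquigarrow\Phi(v)$ for every fixed Lipschitz map $\Phi$ applied pixelwise. If $v$ has level $\ell$ and $\mathcal L_m$ are local steps of size $C$, then a subsequence of $\mathcal L_mv_m$ has a limit of level $\ell$.*

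*Proof.* For $v_m=\varphi^{(m)}$, the first claim is Lemma 2.6 applied to $|\Phi(\varphi)-\psi|^2$, with $\psi$ an arbitrary polynomial. The general case follows from (c).

For the second claim, let $\Phi_m$ be the map obtained by setting all arguments in the stencil of $\mathcal L_m$ equal. By the Arzelà–Ascoli theorem, we may pass to a subsequence on which the number of channels is constant and $\Phi_m\to\Phi$ locally uniformly, with $\Phi$ Lipschitz.

Let $\varphi$ be a polynomial of degree $d$. The frequencies of $\varphi^{(m)}$ have length at most $dm/T$. A shift by boundedly many pixels therefore changes $\varphi^{(m)}$ by $O(1/T)$ in norm, and $\|\mathcal L_m\varphi^{(m)}-\Phi_m(\varphi^{(m)})\|\to0$.

The maps $\Phi_m$ have uniformly linear growth, and $\varphi^{(m)}$ has bounded fourth moments. Hence also $\|\Phi_m(\varphi^{(m)})-\Phi(\varphi^{(m)})\|\to0$. By (c), $\mathcal L_mv_m\rightsquigarrow\Phi(v)$, and this limit has level $\ell$. ∎

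**Lemma 2.8.** *Let $v_m\rightsquigarrow v$, where $v$ has level $\ell$ and integrands $H^j$. For any global steps $\mathcal S_m$, a subsequence of $\mathcal S_mv_m$ has a limit of level $\ell+1$. If $v$ has two channels, then, without passing to a subsequence,*

$$
\Pi v_m\rightsquigarrow\Pi_\infty v:=\Pi^0\,\mathbb Ev+\sum_j\int_{I_j}n_jn_j^TH_t^j\,dW_t^j, \tag{2.10}
$$

*where $\Pi^0$ is the orthogonal projection onto gradients of periodic functions on $\mathbb T$. This limit also has level $\ell+1$.*

*Proof.* After passing to a subsequence, the selected triples do not depend on $m$. It is then enough to treat a single operator $S_{\beta_m}$. This operator is a Fourier multiplier. Its symbol at $k$ is the orthogonal projection of $\mathbb C^3$ onto the span of $(\beta_m,\hat K(k))$.

Let $t_m$ be the largest $t$ for which some $|k_{t,j}|\le\beta_m$, with $t_m=0$ if there is none. By (2.8),

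$$
|k_{t,j}|\le\beta_m/T\ \text{ if }t<t_m,\qquad|k_{t,j}|\ge T\beta_m\ \text{ if }t>t_m+1/T. \tag{2.11}
$$

Pass to a subsequence on which $t_m\to t_*$ and the symbol converges at each fixed $k\in\mathbb Z^2$. The limiting symbol defines a contraction $S^0$ of $L^2(\mathbb T;\mathbb R^3)$. Define a contraction of $\mathcal H$ by

$$
Sv=S^0\,\mathbb Ev+\sum_j\int_{I_j}Q^j_tH_t^j\,dW_t^j,\qquad
Q_t^j=\begin{cases}\operatorname{diag}(1,0_{2\times2}),&t\le t_*,\\ \operatorname{diag}(0,n_jn_j^T),&t>t_*.\end{cases}
$$

As a function of $j\le J$, each entry of $Q^j_t$ has the form $g(\vartheta_j)$ with $g\in\mathcal P_1$. By (L), $Sv$ has level $\ell+1$.

It remains to show that $S_{\beta_m}v_m\rightsquigarrow Sv$. By (c), it suffices to check this on a family of polynomials with dense span. For trigonometric polynomials in $p$, it holds by the definition of $S^0$. By (2.2) and the density of simple integrands, the remaining members of the family may be taken to be

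$$
\varphi\,(W^j_{t''}-W^j_{t'}),\qquad(t',t'']\subset I_j,\quad t_*\notin[t',t''],
$$

where the polynomial $\varphi$ involves only times up to $t'$.

Let $d$ be the degree of $\varphi$. By (2.8), every frequency $k$ of the grid version of this product lies within $d|k_{t,j}|/T$ of $\pm k_{t,j}$, for some $t\in(t',t'']$. For large $m$ there are two cases.

* If $t''<t_*$, then $\beta_m>0$, and (1.2) and (2.11) give $|\hat K(k)|\le2\beta_m/T$.
* If $t'>t_*$, then $\beta_m\le|k_{t,j}|/T$. Since $h|k|=O(1/T)$, (1.2) and (2.8) give $\hat K(k)=\pm\mathrm i|k_{t,j}|\,(n_j+O(1/T))$.

In both cases, the symbol equals the constant matrix $Q^j_{t''}$ up to $O(1/T)$, uniformly over these frequencies. Parseval's identity gives the required convergence.

When $\beta_m=0$, we have $t_m=0$ and the symbols already converge. This gives (2.10). ∎

### 2.4. Complexity results on solving the TV denoising problem

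We can now construct the hard data.

**Theorem 2.9.** *There is an absolute constant $\kappa>0$ with the following property. For every $N\ge1$ and $r>0$, there are data $c_m\in\mathcal C_m(r)$, $m\ge2$, such that for every fixed $C\ge2$,*

$$
\liminf_{m\to\infty}\ \inf_{x\in\mathcal R_{N,C}(c_m)}\big(f(x)-f^*\big)\ \ge\ \kappa\min\Big\{r^2,\frac rN\Big\}. \tag{2.12}
$$

*Proof.* *Step 1: the data.* With $e^\circ$ from Lemma 2.4, define elements of $\mathcal H$ by

$$
\hat e=\tfrac r2\cos(p_1)\,e^\circ,\qquad\hat y=\operatorname{sign}(\cos p_1)\,y^\circ .
$$

Then $\|\hat e\|_{\mathcal H}\le r/\sqrt2$ and $|\hat e|=\hat y\cdot\hat e$, and $\hat y$ has level 0. Also $\Pi_\infty\hat e=\hat e$, because $e^\circ$ is a gradient and $\mathbb E\hat e=\nabla(\frac r2\sin p_1)$.

By (b) and (2.10), there are images $\hat x_m$ with $K\hat x_m\rightsquigarrow\hat e$. By (b), there are also fields $\hat y_m\rightsquigarrow\hat y$. Lemma 2.7 allows us to project them pixelwise onto the unit disc, so we may assume $|\hat y_m|\le1$. By (a) and Lemma 2.7,

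$$
\epsilon_m:=F(K\hat x_m)-\langle\hat y_m,K\hat x_m\rangle\to0 .
$$

We now perturb this approximate primal-dual pair into an exact one. Let $x_m^*$ be the minimizer, normalized to have mean zero, of

$$
F(Kx)-\langle\hat y_m,Kx\rangle+\tfrac12\|Kx-K\hat x_m\|^2 .
$$

The sum of the first two terms is nonnegative. Comparison with $\hat x_m$ therefore gives $\|Kx_m^*-K\hat x_m\|^2\le2\epsilon_m$. Hence

$$
Kx_m^*\rightsquigarrow\hat e,\qquad\zeta_m:=\hat y_m-K(x_m^*-\hat x_m)\rightsquigarrow\hat y .
$$

The optimality condition is $K^*\zeta_m\in\partial(F\circ K)(x_m^*)$. By positive homogeneity, $F(Kx)\ge\langle\zeta_m,Kx\rangle$ for all $x$, with equality at $x_m^*$. Define

$$
c_m=x_m^*+K^*\zeta_m .
$$

For these data, expanding the square in $G$ gives

$$
f(x)-f(x_m^*)=\tfrac12\|x-x_m^*\|^2+F(Kx)-\langle\zeta_m,Kx\rangle . \tag{2.13}
$$

So $x_m^*$ is the exact minimizer of (1.1), and $c_m\in\mathcal C_m(r)$ for all large $m$. For the finitely many remaining $m$, take $c_m=0$.

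*Step 2: the input has level 1.* The Poisson field of $c_m$ is

$$
\sigma_m=\Pi\zeta_m+K(K^*K)^+x_m^* .
$$

The second term is obtained from $Kx_m^*$ by multiplying its Fourier coefficient at each $k\ne0$ by $|\hat K(k)|^{-2}$. By (1.2), the frequencies $|k|>L$ contribute $O(r/L^2)$ in norm, uniformly in $m$. Each fixed Fourier coefficient of $Kx_m^*$ converges to that of $\mathbb E\hat e=\frac r2(\cos p_1,0)$. Therefore

$$
\sigma_m\rightsquigarrow\Pi_\infty\hat y+\tfrac r2(\cos p_1,0),
$$

and this limit has level 1.

*Step 3: the output has a large gap.* Let $\varepsilon_*$ be the left side of (2.12). Choose a subsequence and images $x_m\in\mathcal R_{N,C}(c_m)$ whose errors tend to $\varepsilon_*$. Apply Lemmas 2.7 and 2.8 to the successive steps in (2.1). Along a further subsequence, $Kx_m\rightsquigarrow e$ for some $e$ of level $N+1$.

Since $\Pi Kx_m=Kx_m$, we have $\Pi_\infty e=e$. Thus $e(p,\cdot)$ is a gradient for almost every $p$. Gradients of level $N+1$ form a closed subspace of $L^2(\Omega;\mathbb R^2)$, so

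$$
\bar e=\int\cos(p_1)\,e(p,\cdot)\,dp
$$

is a gradient of level $N+1$. Its mean is the limit of $\operatorname{av}(\cos(p_1)Kx_m)$. The second coordinate of this average telescopes to zero, so $\mathbb E\bar e=(A,0)$ for some $A\in\mathbb R$.

For $x_m^*$ in place of $x_m$, the first coordinate of the same average tends to $r/4$. By summation by parts, the two averages differ by at most $\|x_m-x_m^*\|$. Passing to the limit in (2.13) gives

$$
\varepsilon_*\ge\tfrac12(A-r/4)^2+\int\mathbb E\big(|e|-\hat y\cdot e\big)\,dp .
$$

The integrand is nonnegative, so multiplying it by $|\cos p_1|$ cannot increase the integral. By the triangle inequality, the resulting integral is at least $\Delta(\bar e)$. Hence

$$
\varepsilon_*\ge\tfrac12(A-r/4)^2+\Delta(\bar e).
$$

If $A\le r/8$, the first term is at least $r^2/128$. Otherwise, Lemma 2.5 shows that the second is at least $\kappa_0r/(8N)$. This proves (2.12) with $\kappa=\kappa_0/8$. ∎

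The next theorem shows that the order in (2.12) is exact. Its upper bound $r/N$ is the standard ergodic estimate for ADMM [13, 14, 17], whose short proof we include.

**Theorem 2.10.** *Let*

$$
\mathcal E_m(N,C,r)=\sup_{c\in\mathcal C_m(r)}\ \inf_{x\in\mathcal R_{N,C}(c)}\big(f(x)-f^*\big).
$$

*For every $N\ge1$ and $r>0$, there is $C_1=C_1(N,r)$ such that, for every fixed $C\ge C_1$,*

$$
\kappa\min\Big\{r^2,\frac rN\Big\}\le\liminf_{m\to\infty}\mathcal E_m(N,C,r)\le\sup_{m\ge2}\mathcal E_m(N,C,r)\le\min\Big\{2r^2,\frac rN\Big\}.
$$

*Proof.* The lower bound is Theorem 2.9.

For the upper bound, optimality and homogeneity give $F(Kx^*)=\langle c-x^*,x^*\rangle$. The reachable image $0$ therefore has error $\frac12\|x^*\|^2\le\pi^2r^2/8\le2r^2$.

Now run ADMM with penalty $\rho=1/r$ from $w_1=y_1=0$. That is, let

$$
x_{t+1}=\operatorname*{argmin}_x\ G(x)+\langle y_t,Kx\rangle+\tfrac\rho2\|Kx-w_t\|^2,
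$$

and update $w_t$ and $y_t$ as in Algorithm 1 with $\tau_t=\rho_t=\rho$. The field $Kx_{t+1}$ is the second component of $S_{\sqrt r}(0,w_t+r(\sigma-y_t))$. Hence the average $\bar x$ of $x_2,\dots,x_{N+1}$ is $(N,C_1)$-reachable for a suitable $C_1$.

The optimality conditions are

$$
\nabla G(x_{t+1})=-K^*\big(y_{t+1}+\rho(w_{t+1}-w_t)\big),\qquad y_{t+1}\in\partial F(w_{t+1}).
$$

With $w^*=Kx^*$, convexity gives, for every field $y$,

$$
\begin{aligned}
&G(x_{t+1})+F(w_{t+1})-f^*+\langle y,Kx_{t+1}-w_{t+1}\rangle\\
&\quad\le\rho^{-1}\langle y-y_{t+1},y_{t+1}-y_t\rangle+\rho\langle w_{t+1}-w_t,w^*-Kx_{t+1}\rangle\\
&\quad=\frac{\|y-y_t\|^2-\|y-y_{t+1}\|^2}{2\rho}+\frac\rho2\big(\|w^*-w_t\|^2-\|w^*-w_{t+1}\|^2-\|Kx_{t+1}-w_t\|^2\big).
\end{aligned}
$$

Average over $t=1,\dots,N$, and let $\bar w$ be the average of $w_2,\dots,w_{N+1}$. Choose $y$ with $|y|\le1$ and $\langle y,K\bar x-\bar w\rangle=F(K\bar x-\bar w)$. Then

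$$
f(\bar x)-f^*\le\frac{\rho^{-1}+\rho r^2}{2N}=\frac rN .\qquad∎
$$

**Corollary 2.11.** *Fix $M$, $N\ge1$, $C_0$ and $r>0$. For all sufficiently large $m$, there is $c\in\mathcal C_m(r)$ on which every run of AADMM described in Proposition 2.2 satisfies*

$$
f(x^{ag}_{M+1})-f^*\ge\frac\kappa2\min\Big\{r^2,\frac rN\Big\}.
$$

*The same lower bound holds for the sum of the primal and feasibility residuals of $(w,x^{ag}_{M+1})$, for every $w$.*

*Proof.* Combine Proposition 2.2, Theorem 2.9 and the last observation of Section 1.1. ∎

Table 1 summarizes the results for $r=1$.

**Table 1.** Worst-case objective error on $\mathcal C_m(1)$. The lower bounds assume fixed iteration counts, and either the parameter ranges of Proposition 2.2 or a fixed size $C$.

| Method | Rounds of solves | Upper bound, uniform in $m$ | Lower bound as $m\to\infty$ |
|---|---|---|---|
| ALP-ADMM | $0$ | none that tends to zero | $\Omega(1)$ |
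| AL-ADMM | $N$ | $O(1/N)$, with the parameters of (1.3) | $\Omega(1/N)$ |
| Best reachable image | $N$ | $1/N$, for $C\ge C_1$ | $\Omega(1/N)$ |

We add three remarks on the scope of these results.

Firstly, $\kappa$ does not depend on $C$. One may therefore allow $C$ to be any function of $N$ and $r$. This affects only how fine the grid must be, and our compactness argument gives no explicit threshold.

Secondly, the size bound excludes some practical choices. Examples are a penalty $\rho=1/\|K\|$ that tends to zero with $h$, the initialization $w_1=Kc$, and outputs of the form $c-K^*y$. In general, these require coefficients in (2.1) that grow with $m$.

Thirdly, the global steps are those of AL-ADMM. The theorem does not cover general direction-selective Fourier multipliers, or solves with variable coefficients such as those in Newton-type methods [3].

## 3. Conclusion

For methods built from Laplacian solves and local maps of bounded size, we have shown that the optimal grid-independent error in TV denoising over $\mathcal C_m(r)$ is $\Theta(\min\{r^2,r/N\})$. Within this class, the $O(1/N)$ term of accelerated linearized ADMM is thus unavoidable in the simplest case of its motivating application, despite strong convexity. It remains open how small the hard grids can be, what the optimal rate is when the data $c$ are also uniformly bounded, and whether general Fourier multipliers allow a faster grid-independent rate on $\mathcal C_m(r)$.
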